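\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Observer design by a cascade of scalar filters]{Observer design for monotone triangular systems by a cascade of scalar filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Boskos and Tsinias on observers for forward complete, locally Lipschitz triangular systems in which the first state is measured and each equation but the last is strictly monotone in the next state. The observer is a chain of scalar filters with time-varying gains. Under the same hypotheses it converges for all initial states, without switching.
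\end{abstract}

\maketitle

\section{INTRODUCTION}

We study the estimation of the state of the triangular system
\begin{subequations}\label{sys}
\begin{align}
\dot x_i&=f_i(t,x_1,\dots,x_{i+1}),\quad 1\le i<n,\qquad \dot x_n=f_n(t,x_1,\dots,x_n),\label{state}\\
y&=x_1,
\end{align}
\end{subequations}
where $t\ge0$, $x\in\R^n$, and $f=(f_1,\dots,f_n)$ is continuous and locally Lipschitz in $x$. Boskos and Tsinias \cite{BT14}, extending their result \cite{BT13b} for systems in $p$-normal form, proved that a forward complete system \eqref{sys} has an observer on every ball of initial states, and a switching observer on $\R^n$, under the following hypothesis.

\medskip
\noindent\textbf{H1.} For $1\le i<n$, the function $f_i$ is strictly monotone in $x_{i+1}$ whenever its other arguments are fixed.
\medskip

Their proof builds a time-varying Lyapunov matrix by induction, from divided differences of the $f_i$, and relies on several results and constructions adapted from \cite{BT13b}. Other triangular classes, with inputs, were later treated by delayed observers \cite{TBT} and by a fixed point scheme \cite{TK}. Our purpose is to prove the theorem of \cite{BT14} directly. A scalar filter turns an estimate of $x_i$ into an estimate of $\dot x_i$, and by H1 the $i$th equation then yields an estimate of $x_{i+1}$.

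The ideas behind this scheme have a history. Recovering the states one after another is the principle of the sliding mode observers in \cite{Dr,BBD}, and cascades of saturated high-gain filters appear in \cite{Kh}. The two closest works are \cite{BPA} and \cite{KK}. Bernard, Praly and Andrieu \cite{BPA} treat bounded trajectories of systems with $f_i=x_{i+1}+\Phi_i(u,x_1,\dots,x_i)$ by cascades of dimension up to $n(n+1)/2$; as in their Section 4, we choose the gains from the last stage to the first. Karafyllis and Kravaris \cite{KK} use a growing gain to dominate all trajectories of a forward complete system, and we borrow this device too. Their estimator requires successive derivatives of the output, up to output injection, whereas the output of \eqref{sys} may be only $C^1$. We use no result from these works.

The rest of this section gives the definitions and the main result. Section 2 contains one lemma on differentiation and one on inversion. Section 3 proves the theorem and ends with an example.

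\medskip
\textit{Notations and definitions:} We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about $0\in\R^n$, and $x(\cdot)=x(\cdot,t_0,x_0)$ for the solution of \eqref{state} with $x(t_0)=x_0$. As in \cite{BT14}, forward completeness is taken in the form
\begin{equation}\label{beta}
|x(t,t_0,x_0)|\le\beta(t,|x_0|)\qquad\text{for all }t\ge t_0\ge0,\ x_0\in\R^n,
\end{equation}
with $\beta$ nondecreasing in each argument. A \emph{tolerance} is a nonincreasing function $\Rp\to(0,\infty)$. A \emph{gain} is a nondecreasing $C^1$ function $\Rp\to[1,\infty)$.

The next two notions are those of \cite{BT13a,BT14}. Let $\emptyset\ne M\subset\R^n$. The \textbf{Observer Design Problem (ODP)} is solvable with respect to $M$ if each $t_0\ge0$ admits a continuous $G:[t_0,\infty)\times\R^n\times\R\to\R^n$ and a nonempty $\bar M\subset\R^n$ with this property: whenever $x_0\in M$ and $z(t_0)\in\bar M$, the solution of $\dot z=G(t,z,y(t))$ exists on $[t_0,\infty)$ and $x(t)-z(t)\to0$ as $t\to\infty$.

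The \textbf{Switching Observer Design Problem (SODP)} is solvable with respect to $M$ if each $t_0\ge0$ admits times $t_0=t_1<t_2<\cdots\to\infty$, continuous maps $G_k:[t_{k-1},t_{k+1}]\times\R^n\times\R\to\R^n$, $k\ge1$, and a nonempty $\bar M\subset\R^n$ with this property: whenever $x_0\in M$, the solutions $Z_k$ of $\dot Z_k=G_k(t,Z_k,y(t))$ with $Z_k(t_{k-1})\in\bar M$ exist on $[t_{k-1},t_{k+1}]$, and the function $Z$ equal to $Z_k$ on $[t_k,t_{k+1})$ satisfies $x(t)-Z(t)\to0$.

\begin{theorem}\label{main}
Suppose that \eqref{sys} satisfies H1 and \eqref{beta}. Then:
\begin{enumerate}
\item[(i)] the SODP is solvable with respect to $\R^n$;
\item[(ii)] the ODP is solvable with respect to $B_R$ for every $R>0$, and even with respect to $\R^n$;
\item[(iii)] for every tolerance $\eps$ there is a continuous $G:\Rp\times\R^n\times\R\to\R^n$ such that, for all $s\ge t_0\ge0$ and $x_0,z_0\in\R^n$, the problem $\dot z=G(t,z,y(t))$, $z(s)=z_0$, has a unique solution on $[s,\infty)$, and
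\begin{equation}\label{estimate}
\max_{1\le i\le n}|z_i(t)-x_i(t)|\le\eps(t)\qquad\text{for }t\ge\max\{s,|x_0|,|z_0|\}+n.
\end{equation}
\end{enumerate}
\end{theorem}

Statement (i) and the first part of (ii) make up \cite[Theorem 1.1]{BT14}. We prove (iii), from which the rest follows at once. The observers constructed in \cite{BT14} consist of a copy of the plant and a linear correction. Ours does not have this form, which is required neither by the definitions nor by that theorem. Its gains are unbounded, and we make no claim about measurement noise.

\section{PRELIMINARY RESULTS}

Fix a continuous nondecreasing function $b$ on $\Rp$ with
\begin{equation}\label{b}
b(t)\ge t+\beta(t,t),
\end{equation}
for instance $b(t)=\int_t^{t+1}(\sigma+\beta(\sigma,\sigma))\,d\sigma$. By variation of constants, a solution of the scalar equation $\dot u=c\,(r-u)$, with $c\ge0$ and $r$ continuous on $[s,t]$, satisfies
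\begin{equation}\label{avg}
|u(t)|\le\theta\,|u(s)|+(1-\theta)\max_{[s,t]}|r|,\qquad\theta:=\exp\Big(-\int_s^tc\Big).
\end{equation}

The first lemma says that a fast filter recovers both $x_i$ and $\dot x_i$ from a sufficiently accurate estimate of $x_i$.

\begin{lemma}\label{diff}
For every tolerance $\eps$ there are a gain $\lambda$ and a tolerance $\delta\le\eps$ with the following property. Let $T\ge0$ and $1\le i\le n$. On $[T,\infty)$, let $x$ solve \eqref{state}, let $w$ be continuous, and let $\zeta$ solve
\[
\dot\zeta=a\,(w-\zeta),\qquad a:=\lambda+\dot\lambda/\lambda .
\]
If $|x|\le b$, $|\zeta|\le b$ and $|w-x_i|\le\delta$ on $[T,\infty)$, then
\[
|\zeta-x_i|\le\eps\quad\text{and}\quad|\lambda(w-\zeta)-\dot x_i|\le\eps\qquad\text{on }[T+1,\infty).
\]
\end{lemma}

\begin{proof}
For each integer $m\ge0$ put
\[
\eps_m:=\eps(m+2)/4,\qquad K_m:=[m,m+2]\times B_{b(m+2)},\qquad L_m:=\max_{K_m}|f|.
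\]
A solution of \eqref{state} is $L_m$-Lipschitz while its graph stays in $K_m$, and $f$ is uniformly continuous on $K_m$. Hence there is $h_m\in(0,1]$ such that, for every solution, $\dot x$ varies by at most $\eps_m$ on any interval of length $h_m$ over which the graph stays in $K_m$. Choose a gain $\lambda$ such that, for every $m$,
\begin{equation}\label{gain}
\big(2b(m+2)\kappa+L_m\big)e^{-h_m\kappa}\le\eps_m\quad\text{and}\quad L_m/\kappa\le\eps_m\qquad\text{for all }\kappa\ge\lambda(m).
\end{equation}
This only imposes a lower bound on each $\lambda(m)$, since both left-hand sides tend to $0$ as $\kappa\to\infty$. Note that $a\ge\lambda\ge1$, and set $\delta(t):=\eps(t+2)/(4\max_{[0,t]}a)$.

Fix $t\ge T+1$, and let $m:=\lfloor t\rfloor-1$ and $s:=t-h_m\ge\max\{T,m\}$. On $[s,t]$ the graph of $x$ lies in $K_m$, and $a|w-x_i|\le\eps_m$. Let $p$ be the number $\dot x_i(t)$, so that $|p|\le L_m$, and consider on $[s,t]$ the function
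\[
u:=\lambda(x_i-\zeta)-p .
\]
Since $\lambda a=\lambda^2+\dot\lambda$, differentiation gives
\[
\dot u=\lambda\dot x_i-\lambda a(w-x_i)-\lambda^2(x_i-\zeta)=\lambda(r-u),\qquad r:=\dot x_i-p-a(w-x_i).
\]
Here $|r|\le2\eps_m$, $|u(s)|\le2b(m+2)\lambda(s)+L_m$, and $\int_s^t\lambda\ge h_m\lambda(s)$. Thus \eqref{avg}, and \eqref{gain} with $\kappa=\lambda(s)$, give $|u(t)|\le3\eps_m$. At time $t$ we therefore have
\[
|\zeta-x_i|\le\frac{|u|+L_m}{\lambda}\le4\eps_m,\qquad
|\lambda(w-\zeta)-p|\le|u|+\lambda|w-x_i|\le4\eps_m .
\]
Finally, $4\eps_m\le\eps(t)$.
\end{proof}

The second lemma solves the $i$th equation of \eqref{state} for $x_{i+1}$. It is the only place where H1 is used.

\begin{lemma}\label{inv}
For $1\le i<n$ there is a continuous $\psi_i:\Rp\times\R^i\times\R\to\R$ with $|\psi_i(t,\xi,v)|\le b(t)$ and the following property. For every tolerance $\delta$ there is a tolerance $\eta\le\delta$ such that
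\[
|x|\le b(t),\qquad\max_{j\le i}|\xi_j-x_j|\le\eta(t),\qquad|v-f_i(t,x)|\le\eta(t)
\]
together imply $|\psi_i(t,\xi,v)-x_{i+1}|\le\delta(t)$.
\end{lemma}

\begin{proof}
By H1, $f_i(t,\xi,\cdot)$ maps $[-b(t),b(t)]$ bijectively onto a compact interval, and that interval has exactly one point nearest to $v$. So we may define
\[
\psi_i(t,\xi,v):=\text{the unique }r\in[-b(t),b(t)]\text{ that minimizes }|f_i(t,\xi,r)-v|.
\]
Along a convergent sequence of arguments these minimizers are bounded. Each of their limit points is a minimizer for the limit argument, as one sees by comparing with the points $\rho\,b(t)$, $|\rho|\le1$, and passing to the limit. By uniqueness, $\psi_i$ is continuous. By definition,
\[
\psi_i\big(t,x_1,\dots,x_i,f_i(t,x)\big)=x_{i+1}\qquad\text{if }|x|\le b(t).
\]
For each integer $m\ge0$, the arguments on the left with $t\le m+1$ form a compact set. By uniform continuity near this set, there is $\eta_m>0$ such that moving each of their last $i+1$ coordinates by at most $\eta_m$ changes $\psi_i$ by at most $\delta(m+1)$. Take $\eta(t):=\min\{\delta(t),\eta_0,\dots,\eta_{\lfloor t\rfloor}\}$.
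\end{proof}

\section{PROOF OF THEOREM \ref{main}}

\noindent\textbf{The observer.} Given gains $\lambda_1,\dots,\lambda_n$, put $a_i:=\lambda_i+\dot\lambda_i/\lambda_i$ and consider
\begin{subequations}\label{obs}
\begin{align}
\dot z_i&=a_i(t)(w_i-z_i),& v_i&:=\lambda_i(t)(w_i-z_i)&&(1\le i\le n),\\
w_1&:=y,& w_{i+1}&:=\psi_i(t,w_1,\dots,w_i,v_i)&&(1\le i<n).
\end{align}
\end{subequations}
Each $w_i$ is a continuous function of $(t,y,z_1,\dots,z_{i-1})$. Hence \eqref{obs} has the form $\dot z=G(t,z,y)$ with $G$ continuous, and it is solved by integrating $n$ scalar linear equations in turn. In particular, its solution with $z(s)=z_0$ exists and is unique on $[s,\infty)$.

Put $T:=\max\{s,|x_0|,|z_0|\}$ and let $t\ge T$. By \eqref{beta} and \eqref{b}, $|x|\le\beta(t,t)\le b(t)$ on $[s,t]$. So every $w_i$ is bounded by $b(t)$ on $[s,t]$. Also $|z_0|\le t\le b(t)$, and \eqref{avg} gives $|z_i(t)|\le b(t)$. Thus, whatever the gains,
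\begin{equation}\label{bounds}
|x|\le b\quad\text{and}\quad|z_i|\le b\quad(1\le i\le n)\qquad\text{on }[T,\infty).
\end{equation}

\medskip
\noindent\textbf{Claim.} \emph{Let $1\le i\le n$. For every tolerance $\eps$ there are gains $\lambda_1,\dots,\lambda_i$ such that, for all $s\ge t_0\ge0$ and $x_0,z_0\in\R^n$, and for every $j\le i$,}
\begin{equation}\label{claim}
\max\big\{|w_j-x_j|,\ |z_j-x_j|,\ |v_j-\dot x_j|\big\}\le\eps\qquad\text{on }[T+i,\infty).
\end{equation}

\noindent\textbf{Proof of the Claim.} The functions in \eqref{claim} do not depend on $\lambda_{i+1},\dots,\lambda_n$. We use induction on $i$. Let $\lambda_i$ and $\delta\le\eps$ be given by Lemma \ref{diff} for the tolerance $\eps$. We first arrange that
\begin{equation}\label{input}
|w_i-x_i|\le\delta\qquad\text{on }[T+i-1,\infty).
\end{equation}
For $i=1$ this holds because $w_1=x_1$. For $i>1$, let $\eta\le\delta$ be given by Lemma \ref{inv} for $\psi_{i-1}$, and take $\lambda_1,\dots,\lambda_{i-1}$ from the induction hypothesis with tolerance $\eta$. This gives \eqref{claim} for $j<i$, since $\eta\le\eps$. It also gives \eqref{input}, by \eqref{bounds} and Lemma \ref{inv}, since $\dot x_{i-1}=f_{i-1}(t,x)$.

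By \eqref{bounds} and \eqref{input}, Lemma \ref{diff} applies to $w=w_i$ and $\zeta=z_i$, with $T+i-1$ in place of $T$. Together with \eqref{input}, it yields \eqref{claim} for $j=i$. The Claim is proved.

\medskip
\noindent\textbf{Proof of the three statements.} The case $i=n$ of the Claim is (iii). Let $G$ be the map obtained for $\eps(t)=e^{-t}$. Taking $s=t_0$ in \eqref{estimate} gives (ii), with $\bar M=\R^n$.

For (i), set $t_k:=t_0+(k-1)n$ for $k\ge1$, let $G_k$ be the restriction of $G$ to $t\in[t_{k-1},t_{k+1}]$, and let $\bar M:=\{0\}$. Each $Z_k$ exists by (iii). If $k\ge2$ is so large that $t_{k-1}\ge|x_0|$, then \eqref{estimate} with $s=t_{k-1}$ and $z_0=0$ gives $|Z_k(t)-x(t)|\le\sqrt n\,e^{-t}$ on $[t_k,t_{k+1}]$. Hence $x(t)-Z(t)\to0$. \qed

\medskip
\textit{Example:} The example in \cite{BT14} is
\[
\dot x_1=x_1-x_1^3+x_1^2x_2+\tfrac32x_1x_2^2+x_2^3,\qquad
\dot x_2=-x_1^3-x_1x_2^2+x_2-x_2^3,\qquad y=x_1 .
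\]
Here the construction can be made explicit. Since $\partial f_1/\partial x_2=3(x_2+x_1/2)^2+x_1^2/4$, the cubic equation $f_1(y,r)=v$ has exactly one real root $r=\psi(y,v)$, and $\psi$ is continuous. We show that
\[
\dot z_1=(e^t+1)(y-z_1),\qquad\dot z_2=(e^t+1)\big(\psi(y,e^t(y-z_1))-z_2\big)
\]
is an observer for all initial states. We have $\frac12\frac{d}{dt}|x|^2\le|x|^2-|x|^4/8$, so $x$, $\dot x$ and $\ddot x$ are bounded along each solution. With $v:=e^t(y-z_1)$, the difference $u:=v-\dot y$ satisfies $\dot u=e^t(-e^{-t}\ddot y-u)$, so $u\to0$ by \eqref{avg}. It follows that $y-z_1\to0$ and $\psi(y,v)-x_2\to0$. Finally, $z_2-x_2$ satisfies an equation of the same type with $c=e^t+1$ and $r=\psi(y,v)-x_2-\dot x_2/c\to0$, so it also tends to $0$.

\end{document}
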